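# SPRAT: A Second Order Algorithm Using Nearly Linear Memory and a Nearly Optimal Number of Passes for Partially Separable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of convex terms, each depending on at most $r$ of the $d$ variables, by algorithms that make passes over the terms but cannot store them. We propose SPRAT (Smoothing with Probes Regressed Along Time), a second order method that reaches high accuracy with $\tilde O(\sqrt d)$ passes and $\tilde O(d)$ bits of memory. The terms are arbitrary Lipschitz convex functions. The hidden factors are polynomial in $r$ and polylogarithmic in the number of terms and the inverse accuracy. We also show that the exponent cannot be improved. For every $\vartheta>0$ there is a constant $r$ for which $d^{1/2-\vartheta}$ passes are necessary, even for explicitly given hinge losses and unlimited computation.

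## 1 Introduction

Many large learning and inference problems have the form
$$\min_{x\in\mathbb R^d}\ f(x)=\sum_{i=1}^n f_i(x_{\alpha_i}),\tag{1}$$
where each term comes from one data item and reads only the variables in a small set $\alpha_i$. Such objectives are called *partially separable* [2]. Typically $n$ is far larger than $d$, so the variables fit in memory and the terms do not.

Kaya et al. [1] designed HAMSI for this regime. It sweeps over the terms and uses curvature information, while keeping its memory linear in $d$. Their convergence theorem is asymptotic, and the gain from curvature is shown by experiment. This leaves a basic question open: how few passes can a method with linear memory achieve? For convex terms, we show that the answer is about $\sqrt d$.

### 1.1 Problem Statement

Let $|\alpha_i|\le r$. In one *pass*, the pairs $(\alpha_i,f_i)$ arrive in an arbitrary order. The algorithm may evaluate the current term as often as it likes, but afterwards it retains only what it has written to memory. Memory is counted in bits. The goal is a point $x$ with $f(x)\le\min f+\varepsilon$, where $0<\varepsilon\le1/2$. Throughout,
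$$\lambda=r+\log(nd/\varepsilon),$$
and $\tilde O$ hides a fixed power of $\lambda$.

### 1.2 A Motivating Example

**Example 1.** Consider minimizing $\sum_i\Phi_i(S\cap\alpha_i)$ over $S\subseteq\{1,\dots,d\}$, where each $\Phi_i$ is an integer-valued submodular function. This covers cuts in directed hypergraphs and MAP inference with higher order submodular potentials. Replacing each $\Phi_i$ by its Lovász extension gives a problem of the form (1), with up to $d^r$ nonsmooth multivariate terms. An exact answer requires polynomially small relative error. First order methods have linear memory, but their pass bounds are polynomial in $1/\varepsilon$. Cutting plane methods use $\tilde O(d)$ passes and $\tilde O(d^2)$ memory.

### 1.3 Related Literature

Dong et al. [3] solve (1) with $\tilde O(n)$ adaptively chosen subgradient queries, but they store a model of every term. For linear programs, Liu et al. [5] implement the barrier of Lee and Sidford [4] with $\tilde O(\sqrt d)$ passes and $\tilde O(d^2)$ memory.

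Less memory has been achieved for graph problems, where $d$ counts vertices and $n$ counts edges. With $\tilde O(d)$ memory, bipartite matching takes $\tilde O(\sqrt n)$ passes [5], or $d^{3/4+o(1)}$ passes without weights [6]. The closest result to ours is by van den Brand, Song and Weng [7], who solve minimum cost flow with $\tilde O(\sqrt d)$ passes and $\tilde O(d^{3/2})$ memory.

Arjevani and Shamir [8] prove lower bounds for a restricted class of second order finite sum methods. Unrestricted pass lower bounds are known for two-dimensional linear programs [9]. For weighted graph problems, the known polynomial pass bounds do not exceed $d^{1/3}$ at linear memory [10, 11].

Several of our ingredients are borrowed. The idealized iteration is the natural gradient update for a variational Gaussian approximation [12, 13]. Random probes of an inverse matrix appear in [14]. Estimating differences over dyadic time intervals, to resist adaptivity, is due to Woodruff and Zhou [15], and our covariance update is the regression estimator of Anderson [16]. The linear solver follows [17]. The lower bound uses local distributions in the style of Sherali and Adams [18], together with pointer chasing [19, 20].

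Our contributions are as follows.

- We solve (1) for arbitrary Lipschitz convex terms with $\tilde O(\sqrt d)$ passes and $\tilde O(d)$ bits (Theorem 2). No barrier or linear programming structure is needed. We know of no earlier method for this class that reaches high accuracy with nearly linear memory and $o(d)$ passes.
- We show how to follow all the local blocks of a changing inverse Hessian in nearly linear memory, with errors that vary slowly (Lemma 2).
- We prove that the exponent $1/2$ is optimal for bounded $r$, even with any fixed polynomial amount of memory (Theorem 3).

## 2 Proposed Algorithm: SPRAT

The idea is to smooth $\beta f$ by a Gaussian whose covariance is the inverse of the smoothed Hessian, and to increase $\beta$ by a factor of about $1+1/\sqrt d$ at each iteration. The covariance is a dense $d\times d$ matrix, but term $i$ needs only its block on $\alpha_i$. A few Gaussian samples, which we call *probes*, estimate all these blocks at once.

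The difficulty is the estimation error. Fresh probes at every iteration would shake all the terms at once, which is about $\sqrt d$ times more than one step can repair. Fixed probes would become correlated with the iterates. We therefore carry each probe along for a while without using it, and then use it only to estimate how the covariance has changed.

### 2.1 SPRAT

Let $U_ix=x_{\alpha_i}$, and let $D=\sum_iU_i^\top U_i$ be the diagonal matrix of degrees. The letter $\xi$ denotes a standard Gaussian vector. Put $\mu=\varepsilon/(4n)$, $\sigma=\mu/\sqrt r$, $\kappa=1+1/(\mu\sigma)$ and
$$\bar f_i(y)=\mathbb Ef_i(y+\sigma\xi)+\tfrac\mu2\|y\|^2 .$$

The parameters are
$$K=C_1\lambda,\qquad\gamma=\frac1{5K},\qquad\delta=\frac{1}{C_2K^3},\qquad h=\frac{\gamma\delta^2}{\sqrt d},$$
$$\eta=\frac{\gamma\delta^2}{C_3\lambda^2},\qquad\zeta=\Big(\frac\varepsilon{nd}\Big)^{C_4},\qquad k=\Big\lceil\frac{C_5\lambda}{\eta^2}\Big\rceil,\qquad J=\Big\lceil\frac{C_5\lambda}{\gamma}\Big\rceil,$$
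where $C_1,\dots,C_5$ are large absolute constants chosen in this order. Let $\beta_t=\beta_0e^{ht}$ with $\beta_0=\mu\delta^2/(100n^2d)$. Let $T$ be the least power of two with $\beta_T\ge2(\kappa+4d)/\varepsilon$. Then $T=\tilde O(\sqrt d)$ and $\log T=O(\lambda)$.

**Gradient and curvature.** At time $t$, term $i$ has a covariance $\hat C_{i,t}$, defined below. With $y\sim N(U_ix_t,\hat C_{i,t})$, set
$$g_{i,t}=\beta_t\mathbb E\nabla\bar f_i(y),\quad H_{i,t}=\beta_t\mathbb E\nabla^2\bar f_i(y),\quad g_t=\sum_iU_i^\top g_{i,t},\quad H_t=\sum_iU_i^\top H_{i,t}U_i .$$
For $t<0$ put $H_t=\beta_0\mu D$. The Hessian approximation is
$$M_t=\sum_{j=1}^J2\gamma(1-2\gamma)^{j-1}H_{t-j}.$$
Define $E_0=M_0^{-1/2}$ and $E_{t+1}=(M_t^{-1}M_{t+1})^{-1/2}E_t$, so that $E_tE_t^\top=M_t^{-1}$. None of these large matrices is stored. The matrix $\hat C_{i,t}$ estimates $C_{i,t}=U_iM_t^{-1}U_i^\top$.

**Probes.** Each dyadic interval $[\tau,\tau']\subseteq[0,T]$ with integer endpoints has its own $d\times k$ matrix $Z$ of independent $N(0,1/k)$ entries. Its probes are $E_\tau Z$ and $E_{\tau'}Z$. For term $i$, put $Y=U_iE_\tau Z$ and $Y'=U_iE_{\tau'}Z$. The interval carries a covariance estimate from time $\tau$ to time $\tau'$ by the map
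$$C\mapsto Y'Y'^\top+P(C-YY^\top)P^\top,\qquad P=Y'Y^\top(YY^\top)^{-1}.\tag{2}$$

Given $\omega\in[0,1)$, call the interval *mature* at time $t$ if $t\ge\tau'+\lfloor\omega(\tau'-\tau)\rfloor$. Dyadic subintervals of a mature interval are mature. The maximal mature intervals partition $[0,t]$, and we call them the *chain* of $(\omega,t)$.

Apply the maps (2) along the chain, starting from the known diagonal matrix $C_{i,0}$. The average of the result over $\omega\in\{0,1/T,\dots,1-1/T\}$ is $\hat C_{i,t}$.

The parent of a chain interval is not mature, so
$$t-3(\tau'-\tau)<\tau'\le t.\tag{3}$$
Hence only $O(\lambda)$ intervals are in use at any time.

> **Algorithm 1: SPRAT**
>
> Set $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. For each dyadic interval starting at $t$, draw its probe $E_tZ$. Keep one fixed copy and one moving copy.
> 2. Set $x_{t+1}=x_t-\gamma M_t^{-1}g_t$.
> 3. For each dyadic interval containing $[t,t+1]$, multiply its moving copy by $(M_t^{-1}M_{t+1})^{-1/2}$.
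>
> Return $x_T$.

We allow numerical errors. Step 2 may be off by $\zeta$ in the $M_t$-norm, and a stored probe $G$ for time $t$ need only satisfy $\|E_t^{-1}G-Z\|\le\zeta$. The matrices $\hat C_{i,t}$ are those obtained from the stored probes, and $g_t,H_t,M_t,E_t$ are defined exactly from them.

### 2.2 Convergence

We work under two assumptions.

- **A.1** Each $f_i$ is convex and $1$-Lipschitz, and each variable occurs in some term.
- **A.2** The function $f$ has a minimizer $x^*$ with $\|x^*\|\le1$.

Other Lipschitz constants and radii reduce to these by scaling $\varepsilon$. Smoothing a $1$-Lipschitz function by a Gaussian with covariance at least $\sigma^2I$ gives a Hessian of norm at most $1/\sigma$. Therefore $\mu I\preceq\nabla^2\bar f_i\preceq\kappa\mu I$.

Progress is measured by the residual
$$\mathcal R_t=(p_t,Q_t)=(E_t^\top g_t,\ E_t^\top H_tE_t-I),\qquad\|\mathcal R_t\|^2=\|p_t\|^2+\|Q_t\|_F^2 .$$
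Three lemmas show that it stays small. All omitted proofs are in Appendix A. The first lemma describes how a smoothed term responds when its Gaussian moves. We write $\|A\|_H=\|H^{1/2}A\|_F$.

**Lemma 1.** *Let $\phi=\beta\bar f_i$ with $\beta>0$ fixed. Let $g$ and $H$ be its expected gradient and Hessian under $N(y,C)$, where $C=BB^\top\succ0$. Define the positive semidefinite form*
$$\mathcal B[(a,A),(a',A')]=\mathbb E\,(a+A\xi)^\top\nabla^2\phi(y+B\xi)\,(a'+A'\xi).$$

*(a) If $(y,C)$ moves with velocity $(a,\,AB^\top+BA^\top)$, then for all $(a',A')$,*
$$\langle a',\dot g\rangle+\langle A',\dot HB+HA\rangle=\mathcal B[(a,A),(a',A')].$$

*(b) We have $\mathcal B[(a,0),(a,0)]=\|a\|_H^2$ and $\mathcal B[(0,A),(0,A)]\le K\|A\|_H^2$. Consequently, in (a), $\|H^{-1/2}\dot HB\|_F\le2K(\|a\|_H+\|A\|_H)$.*

*(c) There is an absolute constant $c>0$ with the following property. If $\|y'-y\|_{C^{-1}}$ and $\|C^{-1/2}C'C^{-1/2}-I\|$ are at most $c/K$, then the expected Hessian under $N(y',C')$ is at most $3H$.*

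Call an interval $[\tau,\tau']$ *good* if, for every $i$ and all $y,y'$ in the span of the rows of $U_iE_\tau$ and $U_iE_{\tau'}$,
$$|y^\top(ZZ^\top-I)y'|\le\eta\|y\|\|y'\|.$$
Call the run *regular up to $t$* if $\|\mathcal R_\tau\|\le\delta$ for all $\tau\le t$, and there are square matrices $F_{i,\tau}$ with $F_{i,\tau}^\top F_{i,\tau}=H_{i,\tau}$ such that $V_{i,\tau}=F_{i,\tau}U_iE_\tau$ satisfies
$$\sum_i\|V_{i,\tau+1}-V_{i,\tau}\|_F^2\le1\qquad(\tau<t).\tag{4}$$

The second lemma says that the errors $X_{i,t}=\hat C_{i,t}-C_{i,t}$ are small, and that their total change in one step carries no factor $\sqrt d$.

**Lemma 2.** *Suppose that the run is regular up to $t$ and all intervals ending by $t+1$ are good. Then $\pm X_{i,\tau}\preceq\delta C_{i,\tau}$ for $\tau\in\{t,t+1\}$. Moreover, there are numbers $\nu_i$ with $\sum_i\nu_i^2\le(\gamma\delta^2)^2$ such that, for all $u$,*
$$|u^\top(X_{i,t+1}-X_{i,t})u|\le\nu_i\,\|u\|_{H_{i,t}^{-1}}\,\|u\|_{C_{i,t}}.$$

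The third lemma closes the induction.

**Lemma 3.** *Under the hypotheses of Lemma 2, the run is regular up to $t+1$.*

Together they give the convergence theorem.

**Theorem 1.** *Under A.1 and A.2, with probability at least $0.999$, the run is regular up to $T$ and $f(x_T)\le f(x^*)+\varepsilon$.*

## 3 Implementation and Parallelization

We store $D$, the last $J+1$ iterates, the probes of unfinished intervals, and the probes of intervals satisfying (3) at one of the last $J+1$ times. These are $\tilde O(d)$ numbers.

When term $i$ arrives, we recompute its recent covariances from the probes. Its expected gradients and Hessians are integrals of $f_i$ against explicit polynomials times Gaussian densities. Riemann sums give them to any inverse polynomial accuracy in $\lambda^{O(1)}$ bits of workspace. One pass therefore computes $g_t$, or multiplies a batch of vectors by $M_t$ or $M_{t+1}$.

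**Lemma 4.** *If the run is regular up to $t$, iteration $t$ can be carried out to the required accuracy with $O(\lambda^2)$ passes and $\tilde O(d)$ bits. The failure probability is at most $10^{-3}/T$.*

Theorem 1 and Lemma 4 give our main result.

**Theorem 2.** *Under A.1 and A.2, SPRAT finds an $\varepsilon$-optimal solution of (1) with probability at least $0.99$, using $\lambda^{O(1)}\sqrt d$ passes and $\lambda^{O(1)}d$ bits of memory.*

Every pass either sums local contributions or samples them independently. The terms may thus be processed in parallel, for instance with the coloring or stratification schemes of [1].

**Corollary 1.** *If $|\Phi_i|\le W$ in Example 1, an exact minimizer can be found with probability at least $0.99$, using $\sqrt d\,(r\log(ndW))^{O(1)}$ passes and $d\,(r\log(ndW))^{O(1)}$ bits.*

## 4 A Matching Lower Bound

**Theorem 3.** *For all $\vartheta>0$ and $C\ge1$, there are constants $r$ and $C'$ such that the following holds for infinitely many $d$. Suppose a randomized algorithm uses $d^C$ bits of memory and, with probability at least $2/3$, solves every instance satisfying A.1 and A.2 with $|\alpha_i|\le r$, $n\le d^{C'}$ and $\varepsilon=d^{-C'}$. Then it makes at least $d^{1/2-\vartheta}$ passes. This holds even if every term is a hinge $\max\{0,a^\top x-a_0\}$ with explicit $O(\log d)$-bit coefficients.*

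The notation in this section and in the proof of Theorem 3 is independent of Section 2.

In *pointer chasing*, Alice and Bob each hold a map on a set of size $N$. Let $\pi_t$ be Alice's map for odd $t$ and Bob's map for even $t$. They must find the parity of the element reached from a fixed start after applying $\pi_1,\dots,\pi_T$. Every randomized protocol with $T-1$ rounds and error at most $1/3$, in which Alice speaks first, communicates $\Omega(N/T)$ bits [20, Corollary 1.3].

We encode this task in a sparse linear system with roughly $T^2$ variables. A fractional solution may place mass on wrong pointers. We route the mass through a tree so that wrong pointers seldom meet the right one.

**Keys.** Fix an integer $k\ge3$, let $p$ be a large prime, and put
$$\ell=k^3,\quad s=\ell^3,\quad\Lambda=k\ell^2,\quad b=p^{\ell-k^2-1},\quad T=b^\Lambda,\quad N=p^{k^2s},\quad L=\ell sp^2.$$
A *symbol* is a polynomial of degree less than $s$ over $\mathbb F_p$. We also view it as its coefficient vector in $\{0,\dots,p-1\}^s\subset\mathbb R^s$.

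The pointers, or *keys*, are the $N$ words $v=(v_1,\dots,v_\ell)$ of a Reed–Solomon code of dimension $k^2$ over this alphabet. Any $k^2$ symbols determine the key, and two keys have squared distance at most $L$.

For $J\in\mathbb F_p^\ell$, put $v(J)=(v_1(J_1),\dots,v_\ell(J_\ell))$. Split $\mathbb F_p^\ell$ into $b$ groups of size $p^{k^2+1}$.

**Tree.** The tree has depth $\Lambda$, and its root is responsible for all $T$ steps. An inner node divides its steps into $b$ equal consecutive stages. It has key *slots* $v^0,\dots,v^b$ for the stage boundaries. For all $J,y\in\mathbb F_p^\ell$ it has a child $(J,y)$, which is responsible for stage $j$ when $J$ is in group $j$. A leaf is responsible for one step and has slots $v^0,v^1$.

**Variables.** A *point condition* prescribes the value of one symbol of one slot at one point. A *symbol condition* prescribes one whole symbol. A *feature* $\phi$ of a node is the indicator of a conjunction of at most $10\ell^2$ point conditions and at most two symbol conditions. Each feature has a variable $z_\phi$.

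**Constraints.**

- **C.1** At each node, $0\le z_\phi\le1$, and $z$ lies in the linear span of the feature vectors of all assignments of keys to slots. Thus $\tilde{\mathbb E}\phi=z_\phi$ defines a linear functional on the span of the features.
- **C.2** Let $(J,y)$ be a child for stage $j$. For each feature $\phi$ of its first and last slots with at most $3\ell^2$ point conditions,
$$\tilde{\mathbb E}_{\rm child}\,\phi=\tilde{\mathbb E}\big[\mathbf 1\{v^0(J)=y\}\,\phi(v^{j-1},v^j)\big].$$
- **C.3** At each inner node, for each key $v$, each set $S$ of at least $k^2$ symbol positions, and each feature $\phi$ with only point conditions,
$$\tilde{\mathbb E}\big[\phi\,(L\|v^0_S-v_S\|^2-\|v^0-v\|^2)\big]\ge0.$$
- **C.4** At each leaf for step $t$, for the same $v$ and $\phi$,
$$\tilde{\mathbb E}\big[\phi\,(L\|v^0-v\|^2-\|v^1-\pi_t(v)\|^2)\big]\ge0.$$
- **C.5** At the root, $\tilde{\mathbb E}1=1$. Each feature saying that a symbol of $v^0$ equals that of the starting key also has value $1$.

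After expanding the squares, each inequality in C.3 and C.4 involves at most $r=2\ell s+2$ moments. These are one mass, the first moments, and one quadratic moment. They are linear forms in $z$ that do not depend on $v$, so we give them their own variables.

We write the span condition as $\Pi z=0$ for an orthogonal projector $\Pi$, and compute all long linear forms by partial sums with three variables per equation. Every constraint now has at most $r$ variables. Only C.4 depends on the maps.

## 5 Conclusion and Future Work

For partially separable convex problems, nearly linear memory suffices to reach high accuracy in about $\sqrt d$ passes. For bounded $r$ in general, no fixed polynomial amount of memory improves this exponent.

Our results concern passes and memory only. The powers of $\lambda$ are large, and each pass computes accurate local integrals. A practical version should use a few gradient samples per term instead. The lower bound needs $r$ to grow as $\vartheta$ decreases, so it does not determine the best exponent for a small fixed $r$. Nonconvex terms, including the matrix factorization objective of [1], are not covered.

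## A Omitted Proofs

### Proof of Lemma 1

(a) We have $g=\mathbb E\nabla\phi(y+B\xi)$. Gaussian integration by parts gives $HB=\mathbb E[\nabla\phi(y+B\xi)\xi^\top]$. Differentiate both identities along $(y+sa,B+sA)$ and pair them with $(a',A')$.

(b) The first identity is immediate. Choose $C_1$ so that $K\ge r+2$ and $\mathbb E[\chi_r^2\,\mathbf 1\{\chi_r^2>K-1\}]\le1/\kappa$. Let $\Pi$ project onto the row space of $B$.

The part $(I-\Pi)\xi$ is independent of $\Pi\xi$. It contributes $\|A(I-\Pi)\|_H^2$, and the cross term vanishes. Since $\nabla^2\phi\preceq\kappa H$ everywhere,
$$\mathbb E[\|\Pi\xi\|^2\nabla^2\phi(y+B\xi)]\preceq(K-1)H+H.$$
Hence $\Pi\xi$ contributes at most $K\|A\Pi\|_H^2$. The last claim follows from (a) with $a'=0$ and the Cauchy–Schwarz inequality for $\mathcal B$.

(c) At points $y'+C'^{1/2}\xi$ with $\|\xi\|^2\le K$, the logarithm of the ratio of the two densities is $O(c)$. For small $c$, these points contribute at most $2H$. The other points have probability at most $1/\kappa$ and contribute at most $H$. ∎

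### Proof of Lemma 2

Put $\Theta=E_t^\top(M_{t+1}-M_t)E_t$. By definition,
$$M_{t+1}-M_t=2\gamma(H_t-M_t)-2\gamma(1-2\gamma)^JH_{t-J},$$
and $2\gamma H_{t-J}\preceq2\gamma\kappa H_{t-1}\preceq\kappa M_t$. The choice of $J$ therefore gives
$$\|\Theta-2\gamma Q_t\|_F\le\zeta,\qquad E_{t+1}=E_t(I+\Theta)^{-1/2}.\tag{5}$$
In particular $C_{i,t+1}\preceq2C_{i,t}$.

In this proof only, put $F_{i,t+1}=F_{i,t}$. Then (4) also holds for $\tau=t$, because its left side is $\|H_t^{1/2}(E_{t+1}-E_t)\|_F^2=O(\gamma^2\delta^2)$.

Assume first that the probes are exact. Fix $i$ and drop it from the notation. The map (2) commutes with separate invertible changes of coordinates at its two ends. We may therefore use the coordinates given by $F_\tau$ at time $\tau$. The true covariance becomes $V_\tau V_\tau^\top$.

*One interval.* Let $V,V'$ be the values at the two ends, so that $Y=VZ$ and $Y'=V'Z$. Put $\Sigma=YY^\top-VV^\top$ and define $\Sigma'$ likewise. The map (2) turns an error $X$ into
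$$X'=\Sigma'+P(X-\Sigma)P^\top .$$
For a vector $u$, let $u'=P^\top u$. If $\Pi$ projects onto the row space of $Y$, then $Y^\top u'=\Pi Y'^\top u$ and $Y^\top(u'-u)=\Pi(Y'-Y)^\top u$. With $\chi^2=(1+\eta)/(1-\eta)$, goodness gives
$$\|V^\top u'\|\le\chi\|V'^\top u\|,\qquad\|V^\top(u'-u)\|\le\chi\|(V'-V)^\top u\|.\tag{6}$$

By the first inequality, a relative error $e$ becomes at most $\eta+\chi^2(e+\eta)$. A chain has $O(\lambda)$ intervals and starts without error. Thus, along every chain,
$$\pm X\preceq O(\lambda\eta)\,VV^\top .\tag{7}$$
Next,
$$u^\top(X'-X)u=u^\top(\Sigma'-\Sigma)u+(u'-u)^\top(X-\Sigma)(u'+u).$$
Using goodness for the first term, and (6) and (7) for the second, we obtain
$$|u^\top(X'-X)u|\le O(\lambda\eta)\,\|V'-V\|_F\,\|u\|\,(\|V^\top u\|+\|V'^\top u\|).\tag{8}$$

*Two chains.* Fix $\omega$. Let $\tau$ be the earliest starting point of an interval that becomes mature at time $t+1$. The chains of $(\omega,t)$ and $(\omega,t+1)$ both have a breakpoint at $\tau$ and agree before it.

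Let $\rho$ be the length of the path $V_\tau,\dots,V_{t+1}$, and let $\Delta$ be the difference of the two final errors. Summing (8) along both suffixes gives
$$|u^\top\Delta u|\le O(\lambda\eta)\,\rho\|u\|\,(\|V_t^\top u\|+\rho\|u\|).$$
By (7), we also have $|u^\top\Delta u|\le O(\lambda\eta)\|V_t^\top u\|^2$. Use the first bound when $\rho\|u\|\le\|V_t^\top u\|$ and the second otherwise. In both cases,
$$|u^\top\Delta u|\le O(\lambda\eta)\,\rho\,\|u\|\,\|V_t^\top u\|.$$

*Averaging.* An interval of length $2^j$ becomes mature at time $t+1$ for at most a fraction $2^{-j}$ of the values of $\omega$. Such an interval starts after $t+1-2^{j+1}$.

Let $\rho_{i,j}$ be the length of the path $V_{i,\cdot}$ over its last $2^{j+1}$ steps, or over all steps if there are fewer. Returning to the original coordinates, we get the claimed inequality with
$$\nu_i=O(\lambda\eta)\sum_j2^{-j}\rho_{i,j}.$$
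By (4) and Minkowski's inequality, $(\sum_i\rho_{i,j}^2)^{1/2}\le2^{j+1}$. Hence $\|\nu\|_2=O(\lambda^2\eta)\le\gamma\delta^2/2$.

*Inexact probes.* In coordinates where the true covariances are identities, $Y$ and $Y'$ have singular values $1+O(\eta)$. There, (2) is $O(1)$-Lipschitz in the probes and $(1+O(\eta))$-Lipschitz in $C$. Inexact probes thus add a relative error $O(\lambda\zeta)$ to $\hat C$, and add $O(\lambda\zeta)\|V_{i,t}\|_F$ to $\nu_i$. Since $\sum_i\|V_{i,t}\|_F^2=\operatorname{tr}(I+Q_t)\le2d$, both claims follow. ∎

### Proof of Lemma 3

For $s\in[0,1]$, interpolate by
$$x=x_t+s(x_{t+1}-x_t),\qquad E=E_t(I+s\Theta)^{-1/2},\qquad\beta=\beta_te^{hs},$$
$$B_i=U_iE,\qquad X_i=(1-s)X_{i,t}+sX_{i,t+1},\qquad\hat C_i=B_iB_i^\top+X_i .$$
Define $g_i$, $H_i$ and $\mathcal R=(p,Q)$ from these quantities. We work on the maximal initial range of $s$ on which $\|\mathcal R\|\le2\delta$.

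Write $\dot x=Ev$, $\dot E=ES$ and $z=(v,S)$. Then
$$v=(I+s\Theta)^{1/2}E_t^{-1}(x_{t+1}-x_t),\qquad S=-\tfrac12(I+s\Theta)^{-1}\Theta .$$
By (5),
$$\|z+\gamma\mathcal R_t\|=O(\gamma^2\delta^2).\tag{9}$$

*Local velocities.* Put $W_i=(I+B_i^+X_iB_i^{+\top})^{1/2}$ and $\hat B_i=B_iW_i$. Then $\hat C_i=\hat B_i\hat B_i^\top$, and Lemma 2 gives $\|W_i-I\|=O(\delta)$.

Relative to $C_{i,t}$, the local mean and covariance move by $O(\delta)$. Lemma 1(c) therefore gives $H_i\preceq4H_{i,t}$, and Lemma 2 yields
$$|u^\top\dot X_iu|\le O(\nu_i)\|u\|_{H_i^{-1}}\|u\|_{\hat C_i}.$$
Choose coordinates in which $H_i=I$ and $\hat C_i=\operatorname{diag}(c_a)$. Polarization gives $|(\dot X_i)_{ab}|\le O(\nu_i)\sqrt{c_a+c_b}$. Let $\Gamma_{ab}=(\dot X_i)_{ab}/(c_a+c_b)$ and $N_i=\Gamma\hat B_i$. Then
$$\dot X_i=N_i\hat B_i^\top+\hat B_iN_i^\top,\qquad\|N_i\|_{H_i}=O(r\nu_i).$$
So Lemma 1 applies to term $i$ with factor $\hat B_i$, with $a=B_iv$, and with $A=B_iSW_i^{-1}+N_i$.

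*The linearized step.* For $z'=(v',S')$ with $S'$ symmetric, put $z_i'=(B_iv',B_iS'W_i^{-1})$. Define a symmetric operator $\mathcal L_s$ by
$$\langle z',\mathcal L_sz''\rangle=\sum_i\mathcal B_i[z_i',z_i'']+\langle S',S''\rangle .$$
Since $\sum_iB_i^\top H_iB_i=I+Q$, the Cauchy–Schwarz inequality gives
$$\sum_i\langle B_iS'W_i^{-1},H_iB_iS''W_i^{-1}\rangle=\langle S',S''\rangle+O(\delta)\|S'\|_F\|S''\|_F.\tag{10}$$
Lemma 1(b) now gives $\mathcal L_s\preceq5K$. Writing $(v',0)=z'-(0,S')$, it also gives
$$\tfrac12\|v'\|^2\le2\sum_i\mathcal B_i[z_i',z_i']+4K\|S'\|_F^2.$$
Hence $\mathcal L_s\succeq1/(9K)$.

*The residual.* Let $\dot g_i$ and $\dot H_i$ denote derivatives at fixed $\beta$. Differentiating $\mathcal R$ gives
$$\begin{aligned}\langle\dot{\mathcal R},z'\rangle={}&\langle Sp,v'\rangle+2\langle S(I+Q),S'\rangle+h\langle(p,I+Q),z'\rangle\\&+\sum_i\Big(\langle B_iv',\dot g_i\rangle+\langle B_iS'W_i^{-1},\dot H_i\hat B_i\rangle\Big).\end{aligned}$$
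The first line equals $2\langle S,S'\rangle+O(\gamma\delta^2)\|z'\|$. By Lemma 1 and (10), the second equals
$$\sum_i\mathcal B_i[z_i,z_i']-\langle S,S'\rangle+O(Kr\gamma\delta^2)\|z'\|,$$
where the error includes the terms containing $N_i$. With (9), we obtain
$$\dot{\mathcal R}=-\gamma\mathcal L_s\mathcal R_t+e_s,\qquad\|e_s\|=O(K^2\gamma\delta^2)\le\frac{\gamma\delta}{9K}.$$
The operator $I-\gamma\int_0^s\mathcal L$ has norm at most $1-s\gamma/(9K)$. Integrating shows that $\|\mathcal R\|\le\delta$ throughout the range considered. By continuity, that range is all of $[0,1]$.

*The factors.* Starting from $F_{i,t}$, solve
$$\dot F_i=\tfrac12F_iH_i^{-1}(\dot H_i+hH_i).$$
This preserves $F_i^\top F_i=H_i$. For $V_i=F_iB_i$ we have
$$\|\dot V_i\|_F\le\tfrac12\|H_i^{-1/2}\dot H_iB_i\|_F+\tfrac h2\|B_i\|_{H_i}+\|B_iS\|_{H_i}.$$
By Lemma 1(b),
$$\Big(\sum_i\|\dot V_i\|_F^2\Big)^{1/2}=O(K\gamma\delta+Kr\gamma\delta^2+h\sqrt d)\le1.$$
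Integration gives (4) for $\tau=t$. ∎

### Proof of Theorem 1

The matrix $Z$ of an interval $[\tau,\tau']$ is first used in $H_{\tau'}$. It is therefore independent of $E_\tau$ and $E_{\tau'}$.

On a fixed subspace of dimension at most $2r$, the form $ZZ^\top-I$ has norm at most $\eta$ with probability at least $1-2e^{-u}$, provided $k\ge C(r+u)/\eta^2$ [21, Theorem 4.6.1]. There are fewer than $2Tn$ pairs of an interval and a term. A union bound shows that all intervals are good with probability at least $0.999$.

At time $0$ we have $M_0=(1-(1-2\gamma)^J)\beta_0\mu D$, so $\hat C_{i,0}\succeq(\beta_0\mu n)^{-1}I$. It follows that
$$\|g_0\|\le\beta_0n,\qquad0\preceq H_0-\beta_0\mu D\preceq\beta_0\sqrt{\beta_0\mu n}\,D.$$
The choice of $\beta_0$ gives $\|\mathcal R_0\|\le\delta$. By Lemma 3, the run is regular up to $T$.

Let $\bar f=\sum_i\bar f_i\circ U_i$ and $y_i\sim N(U_ix_T,\hat C_{i,T})$. Apply strong convexity of $\bar f_i$ between $y_i$ and $U_ix^*$, and take expectations. Jensen's inequality and Gaussian integration by parts give
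$$\beta_T\big(\bar f(x_T)-\bar f(x^*)\big)\le\sum_i\operatorname{tr}(H_{i,T}\hat C_{i,T})+\langle g_T,x_T-x^*\rangle-\frac{\beta_T\mu}2\|x_T-x^*\|_D^2 .$$
The sum is at most $(1+\delta)\operatorname{tr}(I+Q_T)\le4d$. Since $M_T\preceq2H_T\preceq2\kappa\beta_T\mu D$, the other two terms total at most $\kappa\|p_T\|^2\le\kappa$. Thus $\bar f(x_T)\le\bar f(x^*)+\varepsilon/2$.

Finally, $f\le\bar f$, and
$$\bar f(x^*)\le f(x^*)+n\sigma\sqrt r+n\mu/2\le f(x^*)+\varepsilon/2.\qquad∎$$

### Proof of Lemma 4

Factoring the local blocks as they arrive presents $M=M_t$ as $\sum aa^\top$ with $r$-sparse vectors $a$. For a known number $m$, we have $(\gamma/\kappa)mD\preceq M\preceq mD$.

We use the following form of the matrix Chernoff bound [22]. Let $A=A_0+\sum aa^\top\succ0$ with $A_0\succeq0$. Keep $A_0$, and keep each $aa^\top$ independently with probability at least $\min\{1,C\log(d/u)\,a^\top A^{-1}a\}$, dividing it by that probability. With probability at least $1-u$, the result lies between $A/2$ and $2A$.

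Put $A_j=M+2^{-j}mD$. The matrix $\tilde A_0=mD$ is within a factor two of $A_0$. Given such an approximation $\tilde A_j$ of $A_j$, the numbers $4a^\top\tilde A_j^{-1}a$ bound $a^\top A_{j+1}^{-1}a$ from above and sum to at most $8d$. One pass thus produces $\tilde A_{j+1}$, which with high probability has $O(\lambda d)$ sparse summands. Systems in $\tilde A_j$ are solved in memory by gradient descent.

After $O(\lambda)$ passes we have a constant factor approximation of $M$. Preconditioned Richardson iteration then solves any batch of $\tilde O(1)$ systems in $M$ with $O(\lambda)$ passes. This implements Step 2.

For Step 1, accumulate $\sum a\,\xi_a^\top$ with fresh vectors $\xi_a\sim N(0,I_k/k)$, and multiply by $M^{-1}$. The columns are independent with law $N(0,M^{-1}/k)$, as required.

For Step 3, expand $(I+M^{-1}(M_{t+1}-M))^{-1/2}$ in its binomial series. By (5), $O(\lambda)$ terms suffice, and each takes one solve. Exact transport preserves $E_t^{-1}G$, so errors only add over time. It is enough to make each at most $\zeta/(T+1)$.

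All relevant magnitudes, condition numbers and inverse accuracies are polynomial in $nd/\varepsilon$. Hence $\lambda^{O(1)}$ bits per number suffice. ∎

### Proof of Corollary 1

Subtract constants so that $\Phi_i(\emptyset)=0$. The Lovász extensions are convex, and their partial derivatives are bounded by $2W$. Add the $d$ terms $2nW\operatorname{dist}(x_j,[0,1])$. Clipping to the unit cube then never increases the objective.

On the cube, the objective at $x$ is an average of the set function over the level sets of $x$. Rescale and apply Theorem 2 to find a $1/2$-optimal point, and clip it. By integrality, one of its at most $d+1$ level sets is optimal. One more pass evaluates them all. ∎

### Proof of Theorem 3

Here $O(\cdot)$ may depend on $k$, and $p$ is large.

*Feasibility.* Call the root active. Call a child $(J,y)$ of an active node active if $y=v^0(J)$ for the true pointer $v^0$. Give the features of active nodes their values on the true pointers, and set all other features to zero.

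Then C.1, C.2 and C.5 hold. In C.3 and C.4, either both distances vanish or the first term is at least $L$. So the system is feasible.

*Notation.* We now show that every solution reveals the last pointer. For a slot $v$, let $v^*$ be the true pointer at that time, and put
$$w_g=\mathbf 1\{v_g\ne v_g^*\},\qquad q_g=\tfrac1p\#\{j:v_g(j)=v_g^*(j)\},\qquad a_g=q_g^{3\ell},$$
$$W=\sum_gw_g,\qquad A_S=\prod_{g\in S}a_g,\qquad A=\prod_ga_g,\qquad H_J=\mathbf 1\{v(J)=v^*(J)\}.$$
If $w_g=0$, then $q_g=1$. If $w_g=1$, then $q_g\le s/p$ and $a_g\le\zeta:=(s/p)^{3\ell}$. Write $A^{(j)}$ and $W^{(j)}$ for these quantities in slot $v^j$, and put $\omega=\tilde{\mathbb E}W^{(0)}$.

Write $\psi\trianglelefteq\psi'$ if $\psi'-\psi$ is a nonnegative combination of features. This implies $\tilde{\mathbb E}\psi\le\tilde{\mathbb E}\psi'$. The quantities $q_g,a_g,A_S,H_J$ and their complements to $1$ are averages of nonnegative functions of point values. Any nonnegative function of one symbol is a nonnegative combination of symbol conditions. We get
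$$1-A\trianglelefteq W,\qquad1-H_J\trianglelefteq W,\qquad W\trianglelefteq2\ell(1-A),\qquad A_Sw_g\trianglelefteq\zeta w_g\quad(g\in S).\tag{11}$$
Indeed, the first two follow by telescoping the product and comparing the complement of each factor with $w_g$. The last two follow from
$$2(1-A)-w_g=2a_g\Big(1-\prod_{g'\ne g}a_{g'}\Big)+\big(2(1-a_g)-w_g\big),$$
$$(\zeta-A_S)w_g=(\zeta-a_g)w_g+a_gw_g(1-A_{S\setminus g}).$$
Below we multiply such relations by further factors of the same kinds. No product uses more than $10\ell^2$ point conditions or two symbol conditions.

*The quadratic constraints.* The function $A_S^{(0)}$ is an average of features with only point conditions. Also $w_g\le\|v_g-v_g^*\|^2\le Lw_g$. Average C.3 and C.4 over these features, with $v$ the true pointer, and use (11). This gives
$$\tilde{\mathbb E}[A_S^{(0)}W^{(0)}]\le L^2\zeta\omega\quad\text{at inner nodes, for }|S|\ge k^2,\tag{12}$$
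$$\tilde{\mathbb E}[A^{(0)}W^{(1)}]\le L^2\zeta\omega\quad\text{at leaves}.\tag{13}$$

*Wrong keys are routed away.* For slot $v^0$ of an inner node, we have $p^{-\ell}\sum_JH_J=\prod_gq_g$ and $q_g\le s/p+a_g$. Replacing one factor at a time gives
$$W\prod_gq_g\ \trianglelefteq\ W\prod_g(s/p+a_g)=\sum_S(s/p)^{\ell-|S|}A_SW .$$
Use $A_SW\trianglelefteq W$ for $|S|<k^2$, and (12) otherwise. We obtain $\sum_J\tilde{\mathbb E}[H_JW^{(0)}]=O(p^{k^2})\,\omega$. If $\bar H_j$ is the average of $H_J$ over group $j$, then
$$\sum_{j=1}^b\tilde{\mathbb E}[\bar H_jW^{(0)}]=O(1/p)\,\omega.\tag{14}$$

*Induction on the tree.* With $\theta=p^{-\ell}$, we claim that every node satisfies
$$\tilde{\mathbb E}[A^{(0)}W^{(\rm last)}]\le\theta\omega.\tag{15}$$
For leaves this follows from (13). At an inner node, apply the claim to the children $(J,v^{0*}(J))$ and use C.2. This gives
$$\tilde{\mathbb E}[\bar H_jA^{(j-1)}W^{(j)}]\le\theta\,\tilde{\mathbb E}[\bar H_jW^{(j-1)}].$$

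Split $1$ as $A^{(j-1)}+(1-A^{(j-1)})$, as $\bar H_j+(1-\bar H_j)$, and as $A^{(0)}+(1-A^{(0)})$. With (11) and $W\trianglelefteq\ell$, these three splittings give, respectively,
$$\begin{aligned}A^{(0)}(1-A^{(j)})&\trianglelefteq A^{(0)}(1-A^{(j-1)})+A^{(0)}A^{(j-1)}W^{(j)},\\A^{(0)}A^{(j-1)}W^{(j)}&\trianglelefteq\bar H_jA^{(j-1)}W^{(j)}+\ell\zeta W^{(0)},\\\bar H_jW^{(j-1)}&\trianglelefteq2\ell A^{(0)}(1-A^{(j-1)})+\ell\bar H_jW^{(0)}.\end{aligned}$$
Put $e_j=\tilde{\mathbb E}[A^{(0)}(1-A^{(j)})]$. Then $e_0\le\zeta\omega$ by (11), and
$$e_j\le(1+2\ell\theta)e_{j-1}+\ell\theta\,\tilde{\mathbb E}[\bar H_jW^{(0)}]+\ell\zeta\omega .$$
Since $b\theta\le1/p$ and $b\zeta=O(p^{-2\ell})$, the bound (14) gives $e_b=O(\theta/p)\,\omega$. Thus $\tilde{\mathbb E}[A^{(0)}W^{(b)}]\le2\ell e_b\le\theta\omega$, which proves (15).

At the root, C.5 gives $\omega=0$. Therefore
$$\tilde{\mathbb E}W^{(b)}\le\tilde{\mathbb E}[A^{(0)}W^{(b)}]+\ell\omega=0 .$$
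The variables of the symbol conditions in the last slot thus spell out the last pointer.

*Approximate solutions.* Write each equation as two inequalities, and let $f$ be the sum of the positive parts of all violations. Suppose that $f(x)\le\nu\le1$.

Project each node's vector $z$ onto the span in C.1. This gives linear functionals that satisfy the remaining constraints up to $p^{O(1)}\nu$. The argument above combines $p^{O(1)}$ inequalities, with multipliers $p^{O(1)}$, on each of the $\Lambda$ levels. Hence $\tilde{\mathbb E}W^{(b)}\le p^{O(1)}\nu$ at the root. For a suitable $\nu=p^{-O(1)}$, the last pointer can still be read from $x$.

All points with $f\le1$ have norm $p^{O(1)}$. We may therefore round the entries of $\Pi$ to $O(\log p)$ bits, which changes $f$ negligibly on that set. Rescaling by powers of two then gives A.1 and A.2, with $n$ and $1/\varepsilon$ both $p^{O(1)}$.

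*Counting.* A node has at most $p^\ell$ possible point conditions. It thus has at most $p^{14s}$ features, and at most $p^{29s}$ variables including partial sums. There are at most $2p^{2\ell\Lambda}=2p^{2ks}$ nodes. Therefore
$$p^{2ks}\le d\le p^{(2k+30)s},\qquad p^{(k-2)s}\le T\le p^{ks}.$$

Place the terms that depend on Alice's map first in the stream. An algorithm with at most $(T-1)/2$ passes and $d^C$ bits gives a protocol with at most $T-1$ rounds and $Td^C$ bits. The pointer chasing bound then requires
$$d^C=\Omega(N/T^2)=\Omega\big(p^{(k^2-2k)s}\big).$$
Choose $k$ so that
$$\frac{k^2-2k}{2k+30}>C\qquad\text{and}\qquad\frac{k-2}{2k+30}>\frac12-\vartheta .$$
For large $p$ the requirement fails, so the algorithm makes more than $(T-1)/2\ge d^{1/2-\vartheta}$ passes. ∎
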